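# Stability of residual networks under worst-case layer deletion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the output of a residual network of depth $L$ and width $D$ can change when an adversary who sees the weights deletes $k$ layers. For Gaussian weights at the scale $L^{-1/2}$ and bounded, non-vanishing Lipschitz blocks, the change is of exact order
$$\sqrt{k/L}+k\sqrt{\log(eL/k)/(LD)},$$
with constants independent of $k$, $L$ and $D$. It follows that the network tolerates all deletions of $k$ layers, on all inputs of a ball at once, if and only if $k$ is small compared with $\min\{L,\sqrt{LD/\log(e+L/D)}\}$. This threshold also holds for plain ReLU networks, and it persists under noisy training at the feature learning scale. The proof is a discrete sewing argument that needs no derivatives of the activation.

## 1. Introduction

A residual network [14] still defines a function after some of its layers are removed. Veit, Wilber and Belongie [19] observed that this function is often close to the original one. The same observation underlies depth pruning of language models [11], and architectures that decide for each input which layers to skip. In these applications the removed layers depend on the weights and on the data. We therefore ask: *how many layers can be deleted safely, however they are chosen?*

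We consider networks with $L$ layers acting on $\mathbb R^D$. Given a set $S\subset\{0,\dots,L-1\}$ of deleted layers, let
$$x_{j+1}=x_j+\mathbf 1_{j\notin S}\,\frac1{\sqrt L}\,G_j\psi_j(x_j),\qquad F^S(x_0):=x_L,\qquad F:=F^{\emptyset}.\tag{1}$$
At initialization the matrices $G_j\in\mathbb R^{D\times M_j}$ have independent $N(0,1/D)$ entries. We write $\mathbb P$ for their law. The maps $\psi_j\colon\mathbb R^D\to\mathbb R^{M_j}$ contain the rest of each block. In Euclidean norms, we assume that
$$|\psi_j(x)-\psi_j(y)|\le|x-y|,\qquad 0<\kappa\le|\psi_j(x)|\le b.\tag{2}$$
The factor $L^{-1/2}$ is the critical one for independent weights [16]. It is used to transfer hyperparameters across depths [3, 20], and Brownian behavior has also been observed in trained weights [5].

**Remark 1.1.** A ReLU block with normalization and bias is $\psi_j(x)=(\sigma(V_j\,\mathrm n(x)),1)$, where $\mathrm n(x)=x/\sqrt{1+|x|^2}$ and $\|V_j\|_{\rm op}\le1$. It satisfies (2) with $\kappa=1$ and $b=\sqrt2$. Unbounded blocks such as $(\sigma(x),1)$ are treated in Appendix A. A branch factor smaller than $L^{-1/2}$ can be absorbed into $\psi_j$.

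Earlier results do not answer our question. Bounds on worst-case failures through products of Lipschitz constants, as in [8], lose a factor exponential in $\sqrt L$ when applied to (1). Hayou and Ayed [13] study deletions drawn independently of the weights. Gibson and Reisinger [10] bound the effect of leaving out one layer throughout training, on average over that layer. The closest tool is the rough path estimate of Bayer, Friz and Tapia [2], which allows arbitrary perturbations of the weights and is uniform in depth. It requires three bounded derivatives, which excludes ReLU, and it does not track the width.

Put
$$\Lambda:=\log\frac{eL}k,\qquad h:=\frac{k\Lambda}D,\qquad \rho:=\sqrt{\frac{k(1+h)}L}.$$
There are at most $e^{hD}$ sets of size at most $k$, so $h$ measures the adversary's freedom per unit of width. Throughout, $D\ge3$ and $1\le k\le L$. Except in Section 6.2, $C$ is an absolute constant that may change from line to line.

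**Theorem 1.2.** *Assume (2), and fix $\xi\in\mathbb R^D$, $r\ge0$ and $t\ge1$. Each of the following holds with probability at least $1-e^{-tD}$.*

* *The worst deletion satisfies*
$$\kappa e^{-Ct}\rho\le\max_{|S|\le k}|F^S(\xi)-F(\xi)|\le be^{C\sqrt t}\rho.$$
* *If the adversary also chooses the input, then*
$$\sup_{|x-\xi|\le r}\ \max_{|S|\le k}|F^S(x)-F(x)|\le b\rho\,\exp\Big(C\sqrt{t+\log\big(1+\tfrac r{b\rho}\big)}\Big).$$
* *The best deletion satisfies*
$$\min_{|S|=k}|F^S(\xi)-F(\xi)|\ge\kappa e^{-5(h+t)}\sqrt{k/L}.$$

The exceptional probability is small enough to survive training.

**Theorem 1.3.** *Suppose that the weights have a law $\mathbb Q$ with $\mathrm{KL}(\mathbb Q\|\mathbb P)\le\theta D$. Then each statement of Theorem 1.2 holds with $\mathbb Q$-probability at least $1-(\theta+1)/t$. Moreover, along any sequence of such networks with $\kappa,b,\theta,r$ fixed,*
$$\sup_{|x-\xi|\le r}\ \max_{|S|\le k}|F^S(x)-F(x)|\to0\quad\text{in probability}$$
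*if and only if $k/k_*\to0$, where*
$$k_*:=\min\Big\{L,\ \sqrt{\frac{LD}{\log(e+L/D)}}\Big\}.$$

In Section 6.1 we check the entropy condition for noisy training with weight decay and updates of the size that produces feature learning. We also check it for Langevin dynamics at inverse temperature proportional to $D$, run for any length of time.

The two theorems describe a transition governed by the aspect ratio of the network. If $L\le D$, then $h\le1$. All sets of $k$ layers then have an effect of the same order $\sqrt{k/L}$, and a careful choice gains only a constant factor. If $L\gg D$, a set of $o(L)$ layers chosen independently of the weights is still harmless, but a suitably chosen vanishing fraction of the layers changes the output by an amount of order one.

Two limitations should be noted. The bound that is uniform in the input exceeds $\rho$ by a factor $\rho^{-o(1)}$, which does not affect the threshold. Also, we treat training *without* noise only at fixed width and for smooth blocks. There the threshold is again $\sqrt{L/\log L}$, and deleting a constant multiple of that many layers can undo the training (Theorem 6.3).

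Here is the plan. Section 2 treats a fixed set $S$ and shows why a union bound is insufficient. Section 3 contains the deterministic sewing argument, and Section 4 supplies its probabilistic input. Theorem 1.2 is proved in Section 5. Section 6 deals with trained networks.

## 2. Deleting a fixed set of layers

Let $N=\lceil\log_2L\rceil$. We append identity layers by setting $\psi_j=0$ for $L\le j<2^N$. This is harmless, since the lower bound in (2) is used only in Section 5.2, where no layers are appended.

Write $\Phi^S_{i,l}(x)$ for the state at layer $l$ when (1) is started from $x$ at layer $i$, and put $\Phi:=\Phi^\emptyset$. For an integer interval $I=[i,j)$ let $\tau_I:=|I|/L\le2$. For two trajectories on $I$ we write
$$\|\Phi^S(x)-\Phi^T(y)\|_I:=\max_{i\le l\le j}|\Phi^S_{i,l}(x)-\Phi^T_{i,l}(y)|.$$
The letter $g$ denotes an $N(0,\mathrm{Id}/D)$ vector in $\mathbb R^D$. For fixed $z$, the vector $G_jz$ has the law of $|z|g$.

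**Lemma 2.1.** *For $z\in\mathbb R^D$, $a\ge0$ and $q\ge2$,*
$$\|z+ag\|_{L^q}^2\le|z|^2+(1+q/D)a^2.$$

*Proof.* Let $W$ be a standard Brownian motion in $\mathbb R^D$ and $u(s)=\mathbb E|z+W_s|^q$. The heat equation and Jensen's inequality give
$$u'(s)=\tfrac12q(q+D-2)\,\mathbb E|z+W_s|^{q-2}\le\tfrac12q(q+D)\,u(s)^{1-2/q}.$$
Thus $(u^{2/q})'\le q+D$. Integrate up to $s=a^2/D$. ∎

**Lemma 2.2.** *Fix an interval $I$, a set $T\subset I$, points $x,y$ and a number $v\ge2$. Each of the bounds*
$$\|\Phi^T(x)-\Phi^T(y)\|_I\le e^{2\sqrt{\tau_Iv}}\,|x-y|,\tag{3}$$
$$\|\Phi^T(x)-\Phi(x)\|_I\le4e^{2\sqrt{\tau_Iv}}\,b\sqrt{v|T|/L}\tag{4}$$
*fails with probability at most $e^{-Dv}$.*

*Proof.* Write $I=[i,j)$, $\tau=\tau_I$ and $\lambda=1+q/D$. In both cases the difference of the trajectories is a martingale of the form
$$\Delta_{l+1}=\Delta_l+L^{-1/2}G_lz_l,$$
with $z_l$ determined by the earlier layers. Lemma 2.1, applied conditionally, and Minkowski's inequality in $L^{q/2}$ give
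$$\|\Delta_{l+1}\|_{L^q}^2\le\|\Delta_l\|_{L^q}^2+\frac\lambda L\|z_l\|_{L^q}^2.\tag{5}$$

For (3) we have $|z_l|\le|\Delta_l|$, so $\|\Delta_j\|_{L^q}\le e^{\lambda\tau/2}|x-y|$. For (4) we have $\Delta_i=0$, with $|z_l|\le|\Delta_l|$ off $T$ and $|z_l|\le b$ on $T$. Hence $\|\Delta_j\|_{L^q}\le e^{\lambda\tau/2}b\sqrt{\lambda|T|/L}$.

By Doob's inequality, $\max_l|\Delta_l|\le e^{Dv/q}\|\Delta_j\|_{L^q}$ outside an event of probability $e^{-Dv}$. The choice $q=D\sqrt{v/\tau}\ge3$ gives $Dv/q+\lambda\tau/2\le2\sqrt{\tau v}$. This proves (3). It also proves (4) when $\tau v>1$, because then $\lambda\le2v$. When $\tau v\le1$, take $q=Dv$ and use $\lambda\le2v$ and $\sqrt2\,e^{1+\tau v}\le4e^{2\sqrt{\tau v}}$. ∎

A union bound over all $|S|\le k$ in (4) requires $v\approx1+h$. It gives the correct factor $b\rho$, multiplied by roughly $e^{2\sqrt h}$. At fixed width, the resulting estimate is useful only for $k=O(\log L)$. The next sections remove the exponential factor. We pay for the choice of $S$ only on intervals so short that the cost is bounded, and join these intervals using the network without deletions.

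## 3. Sewing without derivatives

### 3.1. Dyadic intervals and a control

A *dyadic interval of level $n$*, for $0\le n\le N$, is one of the $2^n$ consecutive intervals of length $2^{N-n}$ that make up $I_0:=[0,2^N)$. Such an interval has $\tau_I\le2^{1-n}$. For a set $S$ define
$$\omega_S(I):=\frac{\Lambda|S\cap I|+k\tau_I}D.$$
This function is additive in $I$. If $|S|\le k$, then $\omega_S(I_0)\le3h$. It also pays for a union bound over subsets, since
$$\sum_{T\subset I}e^{-D\omega_T(I)}=\Big(1+\frac k{eL}\Big)^{|I|}e^{-k|I|/L}\le1.\tag{6}$$

**Lemma 3.1.** *Let $|S|\le k$. The maximal dyadic intervals $J$ with $\tau_J\,\omega_S(J)\le1$ form a partition $\mathcal P_S$ of $I_0$. For each $n\ge1$, at most $24h2^{-n}$ of them have level $n$.*

*Proof.* A singleton has $\tau_J\omega_S(J)\le(2+\log L)/(LD)\le1$, so the maximal intervals form a partition. The parent $I$ of a member of level $n\ge1$ satisfies $\omega_S(I)>1/\tau_I\ge2^{n-2}$. By additivity there are at most $12h2^{-n}$ such parents. ∎

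### 3.2. The sewing lemma

For any sequence $(y_l)$ in $\mathbb R^D$ and any $I=[i,j)$, define the *defect*
$$\delta(I):=\max_{i\le l\le j}|y_l-\Phi_{i,l}(y_i)|.$$
The following is an elementary discrete variant of the sewing arguments for flows in [7, 1, 4].

**Lemma 3.2.** *Let $\mathcal P$ be a partition of $I_0$ into dyadic intervals, and let $E_n\ge1$ and $\varepsilon_n\ge0$. Suppose that every dyadic interval $[i,j)$ which strictly contains a member of $\mathcal P$ satisfies*
$$\|\Phi(y_c)-\Phi(\Phi_{i,c}(y_i))\|_{[c,j)}\le E_n\big(|y_c-\Phi_{i,c}(y_i)|+\varepsilon_n\big),\tag{7}$$
*where $c$ is its midpoint and $n$ is the level of its halves. Then*
$$\delta(I_0)\le\Big(\prod_{n=1}^NE_n\Big)\Big(\sum_{J\in\mathcal P}\delta(J)+\sum_{n=1}^N2^n\varepsilon_n\Big).$$

*Proof.* For $l\ge c$ we have $\Phi_{i,l}=\Phi_{c,l}\circ\Phi_{i,c}$. The triangle inequality and (7) therefore give
$$\delta([i,j))\le E_n\big(\delta([i,c))+\delta([c,j))+\varepsilon_n\big).$$
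Let $\Sigma_n$ be the sum of $\delta$ over the partition obtained from $\mathcal P$ by merging all members of level greater than $n$ into their ancestors of level $n$. Then $\Sigma_{n-1}\le E_n(\Sigma_n+2^n\varepsilon_n)$. Since $\Sigma_0=\delta(I_0)$ and $\Sigma_N=\sum_{J\in\mathcal P}\delta(J)$, iteration proves the claim. ∎

Because of the additive error in (7), the flow need not have a Lipschitz constant that is bounded in $L$.

## 4. Uniform local estimates

The states at which we apply Lemma 2.2 depend on the weights of later layers. We therefore make its bounds uniform in the starting point. This uses the standard chaining argument for stochastic flows [15]. Comparing a non-adapted path with a flow that is controlled uniformly in space is an idea from the work on path-by-path uniqueness [6, 18].

Let $X_i:=\Phi_{0,i}(\xi)$. For a dyadic interval $I$ of level $n$, a set $T\subset I$ and an integer $m\ge1$, put
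$$v(I,T,m):=\mathbf 1_{T\ne\emptyset}\,\omega_T(I)+n+10m+t.$$

**Proposition 4.1.** *Fix $\eta>0$ and $t\ge1$. With probability at least $1-e^{-tD}$, the following holds for all dyadic $I=[i,j)$, all $T\subset I$, all $m\ge1$, and all $x,y$ within distance $\eta2^m$ of $X_i$. With $v=v(I,T,m)$,*
$$\|\Phi^T(x)-\Phi^T(y)\|_I\le e^{2\sqrt{\tau_Iv}}\big(|x-y|+C\eta2^{-m}\big),\tag{8}$$
$$\|\Phi^T(x)-\Phi(x)\|_I\le Ce^{2\sqrt{\tau_Iv}}\big(b\sqrt{v|T|/L}+\eta2^{-m}\big).\tag{9}$$

*Proof.* Let $\mathcal N_m$ be a $2^{-m}$-net of the centered ball of radius $2^m$, with
$$|\mathcal N_m|\le(1+2\cdot4^m)^D\le e^{3mD}.$$
For each triple $(I,T,m)$ we require (3) and (4), with $v=v(I,T,m)$, for all
$$x\in X_i+\eta\mathcal N_m,\qquad y\in X_i+\eta(\mathcal N_m\cup\mathcal N_{m+1}).$$
These are at most $3e^{9mD}$ conditions. Since $X_i$ is independent of the layers in $I$, Lemma 2.2 applies conditionally on $X_i$. By (6), counting $T=\emptyset$ separately, the probability that some condition fails is at most
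$$2e^{-tD}\sum_{n\ge0}2^ne^{-nD}\sum_{m\ge1}3e^{-mD}\le e^{-tD}.$$

Assume that all conditions hold, and let $|x-X_i|\le\eta2^m$. For $p\ge0$ let $x^{(p)}$ be a point of $X_i+\eta\mathcal N_{m+p}$ nearest to $x$. Then $x^{(p)}\to x$ and $|x^{(p)}-x^{(p+1)}|\le2\eta2^{-m-p}$. Replacing $m$ by $m+p$ increases $\tau_Iv$ by at most $20p$. By continuity and (3),
$$\|\Phi^T(x)-\Phi^T(x^{(0)})\|_I\le\sum_{p\ge0}2\eta2^{-m-p}e^{2\sqrt{\tau_Iv}+2\sqrt{20p}}\le C\eta2^{-m}e^{2\sqrt{\tau_Iv}}.$$
Applying this to $x$ and $y$, and (3) to $x^{(0)},y^{(0)}$, gives (8). Applying it to $T$ and $\emptyset$, and (4) to $x^{(0)}$, gives (9). Here we used $v(I,\emptyset,m)\le v(I,T,m)$. ∎

## 5. Worst-case deletions

### 5.1. The upper bound

We prove the estimate for all intermediate layers at once.

**Theorem 5.1.** *Let $\eta=b\rho$. With probability at least $1-e^{-tD}$,*
$$Z:=\sup_{|x-\xi|\le r}\ \max_{|S|\le k}\|\Phi^S(x)-\Phi(x)\|_{I_0}\le\eta\exp\Big(C\sqrt{t+\log(1+r/\eta)}\Big).$$

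*Proof.* We work on the event of Proposition 4.1, on which the argument is deterministic. The quantity
$$B:=\sup_{|x-\xi|\le r}\ \max_{|S|\le k}\ \max_l|\Phi^S_{0,l}(x)-X_l|$$
is finite by continuity. Let $m_0\ge1$ be the least integer with $B\le\eta2^{m_0}$, and put $A:=m_0+t$. On an interval of level $n$ we use $m=m_0+2n$, so that
$$v(I,T,m)\le\mathbf 1_{T\neq\emptyset}\,\omega_T(I)+21(n+A).\tag{10}$$
Fix $x$ and $S$ as in the definition of $Z$, and let $y_l=\Phi^S_{0,l}(x)$. We must bound $\delta(I_0)$.

**Step 1.** We verify (7). The point $\Phi_{i,c}(y_i)$ equals $\Phi_{0,c}^{S\cap[0,i)}(x)$. Like $y_c$, it therefore lies within distance $B$ of $X_c$. Estimate (8) with $T=\emptyset$ gives (7) with
$$E_n=\exp\Big(2\sqrt{42\cdot2^{-n}(n+A)}\Big),\qquad\varepsilon_n=C\eta4^{-n}.$$
We have $\prod_nE_n\le e^{C\sqrt A}$. Lemma 3.2, applied to $\mathcal P_S$, yields
$$\delta(I_0)\le e^{C\sqrt A}\Big(\sum_{J\in\mathcal P_S}\delta(J)+\eta\Big).\tag{11}$$

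**Step 2.** We sum the local defects. Let $J\in\mathcal P_S$ have level $n_J$, and set $v_J:=\omega_S(J)+21(n_J+A)$. Since $\tau_J\omega_S(J)\le1$, we have $\tau_Jv_J\le CA$. By (10) and (9) with $T=S\cap J$,
$$\delta(J)\le e^{C\sqrt A}\Big(b\sqrt{v_J|S\cap J|/L}+\eta4^{-n_J}\Big).$$
Additivity of $\omega_S$ and Lemma 3.1 give
$$\sum_Jv_J\le3h+21A+21\sum_{n\ge1}24h2^{-n}(n+A)\le CA(1+h).$$
Also $\sum_J4^{-n_J}\le\sum_J2^{-n_J}=1$. The Cauchy–Schwarz inequality now shows that
$$\sum_J\delta(J)\le e^{C\sqrt A}\Big(b\sqrt{CA(1+h)k/L}+\eta\Big)\le e^{C\sqrt A}\eta.$$
Insert this in (11). Since $A$ does not depend on $x$ or $S$, we obtain
$$Z\le e^{C\sqrt A}\eta.\tag{12}$$

**Step 3.** We bound $A$. Estimate (8) on $I_0$ gives $\|\Phi(x)-\Phi(\xi)\|_{I_0}\le e^{C\sqrt A}(r+\eta)$. Together with (12), this gives $B\le e^{C\sqrt A}(r+\eta)$. If $m_0\ge2$, minimality implies $\eta2^{m_0-1}<B$, and hence
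$$(m_0-1)\log2\le\log(1+r/\eta)+C\sqrt{m_0+t}.$$
In every case $A\le C(t+\log(1+r/\eta))$. Substituting in (12) finishes the proof. ∎

### 5.2. The lower bounds

We first show that the effect of a fixed deletion is very unlikely to cancel.

**Lemma 5.2.** *For fixed $S$ with $|S|=k$, and $v\ge1$,*
$$\mathbb P\big(|F^S(\xi)-F(\xi)|\le\kappa e^{-5v}\sqrt{k/L}\big)\le e^{-Dv}.$$

*Proof.* Let $\Delta_j=\Phi^S_{0,j}(\xi)-X_j$. Given the first $j$ layers, $\Delta_{j+1}$ has the law of $\Delta_j+s_jg$, where $s_j\ge0$. For $j\in S$ we have $s_j=|\psi_j(X_j)|/\sqrt L\ge\kappa/\sqrt L$.

The function $|z|^{2-D}$ is superharmonic, so $U_a(z):=\mathbb E|z+\sqrt a\,g|^{2-D}$ is non-increasing in $a\ge0$. With $a_j:=\kappa^2|S\cap[j,L)|/L$, it follows that
$$\mathbb E\big[U_{a_{j+1}}(\Delta_{j+1})\mid G_0,\dots,G_{j-1}\big]=U_{a_{j+1}+s_j^2}(\Delta_j)\le U_{a_j}(\Delta_j).$$
Consequently
$$\mathbb E|\Delta_L|^{2-D}\le U_{a_0}(0)=a_0^{1-D/2}\,\frac{(D/2)^{D/2-1}}{\Gamma(D/2)}\le a_0^{1-D/2}e^{D/2},$$
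by Stirling's lower bound. Markov's inequality bounds the probability in question by $e^{-5v(D-2)+D/2}$. This is at most $e^{-Dv}$ because $D-2\ge D/3$. ∎

For large $h$, the adversary deletes the layers that would pull the perturbed trajectory back towards the original one.

**Proposition 5.3.** *With probability at least $1-e^{-tD}$,*
$$\max_{|S|\le k}|F^S(\xi)-F(\xi)|\ge\kappa e^{-Ct}\rho.$$

*Proof.* Put $t'=t+1$. If $h<64t'$, then $\rho\le\sqrt{65t'k/L}$, and Lemma 5.2 for any one set suffices. Assume therefore that $h\ge64t'$. Then also $L\ge k\Lambda\ge64t'D$.

We construct $S$ layer by layer. Let $Y_j$ be the resulting trajectory from $\xi$, and let $\Delta_j=Y_j-X_j$. Put $\mathbf e_j=\Delta_j/|\Delta_j|$, taking a fixed unit vector when $\Delta_j=0$. Define
$$\chi_j:=-\sqrt D\,\frac{\langle\mathbf e_j,G_j\psi_j(Y_j)\rangle}{|\psi_j(Y_j)|}.$$
Delete layer $j$ if $\chi_j\ge\sqrt{\Lambda/2}$ and fewer than $k$ layers have been deleted so far.

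**Step 1.** We count the deletions. Conditionally on the earlier layers, $\chi_j$ is standard normal. The $\chi_j$ are therefore independent. We have $\mathbb P(\chi_j\ge u)\ge e^{-u^2}/4$ for $u\ge0$, as one sees by applying Cauchy–Schwarz to $\frac12=\mathbb E[\mathbf 1_{\chi_j\ge u}e^{u\chi_j-u^2/2}]$. Thus the expected number of $j$ with $\chi_j\ge\sqrt{\Lambda/2}$ is at least
$$\frac L4e^{-\Lambda/2}=\frac k{4e}e^{\Lambda/2}\ge\frac{k\Lambda}8.$$
By Chernoff's bound, $|S|\ge k/16$ outside an event of probability $e^{-k\Lambda/64}\le e^{-t'D}$.

**Step 2.** We show that their effects accumulate. Projecting $\Delta_{j+1}$ on $\mathbf e_j$ gives
$$|\Delta_{j+1}|\ge(1+\zeta_j)|\Delta_j|+\mathbf 1_{j\in S}\,\kappa\sqrt{\frac\Lambda{2LD}},\tag{13}$$
where
$$\zeta_j:=\frac{\langle\mathbf e_j,G_j(\psi_j(Y_j)-\psi_j(X_j))\rangle}{\sqrt L\,|\Delta_j|},$$
with $\zeta_j=0$ if $\Delta_j=0$. Conditionally on the earlier layers, $\zeta_j$ is a centered Gaussian of variance at most $1/(LD)$. Hence
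$$\mathbb P\Big(\max_j\Big|\sum_{i<j}\zeta_i\Big|>\sqrt{2t'}\Big)\le2e^{-t'D},$$
$$\mathbb P\Big(\max_j|\zeta_j|>\tfrac12\Big)\le2Le^{-LD/8},\qquad\mathbb P\Big(\sum_j\zeta_j^2>1\Big)\le2^{L/2}e^{-LD/4}.$$
The last bound uses that the conditional expectation of $e^{LD\zeta_j^2/4}$ is at most $\sqrt2$. Since $L\ge64t'D$, the last two probabilities sum to at most $e^{-t'D}$.

Outside these events, the inequality $\log(1+\zeta)\ge\zeta-\zeta^2$ for $|\zeta|\le\frac12$ gives
$$\prod_{j<i<L}(1+\zeta_i)\ge e^{-2\sqrt{2t'}-1}\quad\text{for all }j.$$
Iterating (13) and using $h\ge1$, we find
$$|\Delta_L|\ge e^{-2\sqrt{2t'}-1}\,\frac{\kappa k}{16}\sqrt{\frac\Lambda{2LD}}\ge\kappa e^{-C\sqrt t}\rho.$$
The total failure probability is at most $4e^{-t'D}\le e^{-tD}$. ∎

*Proof of Theorem 1.2.* The second statement is contained in Theorem 5.1. The first follows from the case $r=0$ and Proposition 5.3, both applied with $t+1$. For the third, apply Lemma 5.2 with $v=h+t$ to each of the at most $e^{hD}$ sets. ∎

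## 6. Trained networks

### 6.1. Training with noise

*Proof of Theorem 1.3.* Suppose $\mathbb P(\mathcal E)\le e^{-tD}$. The Donsker–Varadhan inequality, applied to the function $tD\mathbf 1_{\mathcal E}$, gives
$$tD\,\mathbb Q(\mathcal E)\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2.$$
This proves the first assertion.

If $\rho\to0$, the bound that is uniform in the input tends to zero for each fixed $t$. Since $t$ is arbitrary, the worst-case change tends to zero in probability. If $\rho$ stays bounded below along a subsequence, the lower bound with $t=2(\theta+1)$ rules out this convergence.

It remains to see that $\rho\to0$ if and only if $k/k_*\to0$. When $D\ge L$, we have $h\le1$, so $\rho^2\asymp k/L$ and $k_*\asymp L$. When $D<L$, we have $\log(eL/k_*)\asymp\log(e+L/D)$. For $s:=k/k_*\le1$ this yields
$$s^2/C\le\rho^2\le s+Cs^2\log(e/s).$$
Finally, $\rho$ is increasing in $k\in(0,L]$, so it is bounded below when $k\ge k_*$. ∎

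We give two ways to verify the entropy condition. Both computations are familiar from generalization theory; see [17] for the first and [12] for the second. Write $G=(G_j)_j$ and $\|G\|^2=\sum_j\|G_j\|_F^2$.

**Proposition 6.1.** *The hypothesis of Theorem 1.3 holds in the following cases.*

* *Let $G^{(0)},\Xi^{(0)},\Xi^{(1)},\dots$ be independent with law $\mathbb P$, let $0<\nu\le1$, and set*
$$G^{(n+1)}=\sqrt{1-\nu^2}\,G^{(n)}+U^{(n)}+\nu\,\Xi^{(n)}.$$
*Here $U^{(n)}$ is any function of the iterates up to time $n$ and of data independent of $G^{(0)}$ and the noise. Then the law of $G^{(K)}$ satisfies the hypothesis with*
$$\theta=\frac1{2\nu^2}\sum_{n<K}\mathbb E\|U^{(n)}\|^2.$$
* *Let $\mathcal R\ge0$ be a $\mathbb P$-integrable loss, let $\gamma>0$, and let $\pi\propto e^{-\gamma D\mathcal R}\,\mathbb P$. Start any Markov process with invariant law $\pi$ from $\mathbb P$. Its law at any time, and $\pi$ itself, satisfy the hypothesis with $\theta=\gamma\,\mathbb E_{\mathbb P}\mathcal R$.*

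*Proof.* In the first case, condition on the data and compare with the chain in which $U^{(n)}=0$. All marginals of that chain equal $\mathbb P$. The two Gaussian transition kernels have relative entropy $D\|U^{(n)}\|^2/(2\nu^2)$. The chain rule and the data processing inequality give the claim.

In the second case, data processing gives $\mathrm{KL}(\mathbb Q\|\pi)\le\mathrm{KL}(\mathbb P\|\pi)$. Expanding both sides, we get
$$\mathrm{KL}(\mathbb Q\|\mathbb P)+\gamma D\,\mathbb E_{\mathbb Q}\mathcal R\le\gamma D\,\mathbb E_{\mathbb P}\mathcal R.$$
The second term on the left is non-negative. ∎

**Remark 6.2.** An update that changes each branch matrix $L^{-1/2}G_j$ by $a/L$ in Frobenius norm has $\|U\|=a$. This is the size of a gradient step with bounded batch in the depthwise maximal update parametrization [3, 20], in which features move by order one. A fixed number of such steps, at fixed $\nu$, gives a value of $\theta$ independent of $L$ and $D$. The constants in Theorem 1.3 do deteriorate as $\theta$ grows.

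### 6.2. Training without noise

We now fix the width and take vector fields $f_1,\dots,f_d$ on $\mathbb R^D$ that are bounded together with their first three derivatives. Consider
$$x_{j+1}=x_j+\sum_{\mu=1}^df_\mu(x_j)\,(w^\mu_{j+1}-w^\mu_j).\tag{14}$$
This includes (1) when all $\psi_j$ equal one map with that regularity.

At initialization, $w$ is a random walk $w^0$ with independent $N(0,\mathrm{Id}/L)$ increments. Training replaces it by $w^0+u$, where $u$ may depend on $w^0$ in any way and belongs to
$$\mathcal U_a:=\{u:\ u_0=0,\ |u_{j+1}-u_j|\le a/L\text{ for all }j\}.$$
Let $F_u^S$ be the network obtained by setting the increments indexed by $S$ to zero, and let $F_u=F_u^\emptyset$.

**Theorem 6.3.** *Fix $c>a>0$ and put $k_L=c\sqrt{L/\log L}$. As $L\to\infty$ the following hold.*

* *There are random variables $K_L$, bounded in probability, such that for all $u\in\mathcal U_a$ and $|S|\le k_L$,*
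$$\|F_u^S-F_u\|_\infty\le K_L\,|S|\sqrt{(\log L)/L}.$$
* *In probability,*
$$\sup_{u\in\mathcal U_a}\ \min_{|S|\le k_L}\|F_u^S-F_0\|_\infty\to0.$$

We recall the result needed for the proof. For an array $(A_{i,j})$, let $\|A\|_p^p$ be the maximum of $\sum_l|A_{i_l,i_{l+1}}|^p$ over increasing sequences of indices. For a sequence, use the array of its increments. Put
$$\mathbb W_{i,j}=\sum_{i\le l<j}(w_l-w_i)\otimes(w_{l+1}-w_l).$$

**Theorem 6.4** (Bayer, Friz and Tapia [2]). *Let $2<p<3$ and $R>0$. There is a constant $K$, depending on $p$, $R$ and the vector fields but not on $L$, with the following property. If $\|w\|_p$, $\|\tilde w\|_p$, $\|\mathbb W\|_{p/2}$ and $\|\tilde{\mathbb W}\|_{p/2}$ are at most $R$, then the corresponding solutions of (14) from any common input differ by at most*
$$K\big(\|w-\tilde w\|_p+\|\mathbb W-\tilde{\mathbb W}\|_{p/2}\big).$$

*Proof of Theorem 6.3.* Take $p=5/2$ and $q=3/2$.

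**Step 1.** We establish continuity along perturbations of bounded variation. Realize $w^0$ as a Brownian motion sampled at the times $j/L$. Brownian motion has almost surely finite $p$-variation, and its iterated Itô integrals have finite $p/2$-variation [9, Chapter 3]. By Chen's identity, $\mathbb W^0_{i,j}$ differs from the iterated integral over $[i/L,j/L]$ by the sum of the iterated integrals over the single steps in that interval. Each of these has expected norm $O(1/L)$. Hence $\|w^0\|_p$ and $\|\mathbb W^0\|_{p/2}$ are bounded in probability.

Adding a sequence $z$ to $w$ adds three iterated sums to $\mathbb W$. Since $1/p+1/q>1$ and $2/q>1$, Young's inequality for sums bounds their total on each interval by $C(\|w\|_p+\|z\|_q)\|z\|_q$, with variations taken on that interval. By Cauchy–Schwarz and $q\le p$, the same expression, with variations over $[0,L]$, bounds their $p/2$-variation.

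Theorem 6.4 now gives random variables $K_L'$, bounded in probability, with the following property. Whenever $\|z\|_1,\|z'\|_1\le4c$, the networks driven by $w^0+z$ and $w^0+z'$ differ in supremum norm by at most
$$K_L'\|z-z'\|_q.\tag{15}$$

**Step 2.** With probability tending to one, all increments of $w^0$ have norm at most $2\sqrt{(\log L)/L}$. For large $L$, deleting $S$ then changes $w^0+u$ by a sequence of 1-variation at most $3|S|\sqrt{(\log L)/L}\le3c$. The first assertion follows from (15) and $\|\cdot\|_q\le\|\cdot\|_1$.

**Step 3.** Fix $\varepsilon\in(0,\frac12)$ with $a<(1-\varepsilon)c$, and let $\alpha=(1-\varepsilon)\sqrt{(\log L)/L}$. Split the layers into $\lceil1/\varepsilon\rceil$ consecutive windows whose lengths differ by at most one. Fix a finite $\varepsilon$-net of the unit sphere of $\mathbb R^d$.

Call a layer *aligned* with a net point $\mathbf e$ if its increment of $w^0$ lies within $\varepsilon\alpha$ of $\alpha\mathbf e$. Translating a symmetric set by $y$ multiplies its standard Gaussian measure by at least $e^{-|y|^2/2}$. So, for large $L$, a layer is aligned with $\mathbf e$ with probability at least $\frac12L^{-(1-\varepsilon)^2/2}$. With probability tending to one, every window therefore contains at least $k_L$ layers aligned with each net point.

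Let $u\in\mathcal U_a$. In a window over which $u$ has increment $y\neq0$, choose a net point $\mathbf e$ within $\varepsilon$ of $y/|y|$. Delete $\lfloor|y|/\alpha\rfloor$ layers of the window that are aligned with $\mathbf e$. In total we delete at most $a/\alpha\le k_L$ layers.

Write the resulting driving sequence as $w^0+z$. Then $\|z\|_1\le3a$. The increment of $z$ over a window has norm at most $2\varepsilon|y|+o(1)$, and its variation within a window is at most $3a\varepsilon+o(1)$. These bounds are uniform in $u$. Hence $\max_j|z_j|\le5a\varepsilon+o(1)$, and
$$\|z\|_q\le\|z\|_1^{2/3}\big(2\max_j|z_j|\big)^{1/3}\le Ca\varepsilon^{1/3}+o(1).$$
Apply (15) with $z'=0$. Since $\varepsilon$ is arbitrarily small, the second assertion follows. ∎

## Appendix A. Unbounded blocks

The plain ReLU network with biases has $\psi_j(x)=(\sigma(x),1)$. The lower bounds of Section 5.2 apply to it with $\kappa=1$, since they do not use $b$. The upper bound extends by truncation.

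**Proposition A.1.** *Suppose that the $\psi_j$ are 1-Lipschitz with $|\psi_j(0)|\le1$, and let $|\xi|\le1$, $r\le1$ and $t\ge1$. There is an absolute constant $C_0$ such that, if*
$$\varepsilon:=\rho\exp\Big(C_0\sqrt{t+\log(1+r/\rho)}\Big)\le1,$$
*then the quantity $Z$ of Theorem 5.1 is at most $\varepsilon$ with probability at least $1-e^{-tD}$.*

*Proof.* Compose each $\psi_j$ with the projection onto the centered ball of radius $R\ge2$. The new maps are 1-Lipschitz and have norm at most $1+\min\{|x|,R\}$. We first consider this truncated network.

Inequality (5), applied to $X$, gives $1+\|X_L\|_{L^q}^2\le2e^{2(1+q/D)}$. By Doob's inequality with $q=D\sqrt t$, we have $\max_l|X_l|\le e^{4\sqrt t}$ outside an event of probability $e^{-tD}$. Estimate (8) on $I_0$, with $\eta=m=1$ and $T=\emptyset$, then bounds all undeleted trajectories from the input ball by $e^{C_1\sqrt t}$. The constant $C_1$ does not depend on $R$.

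Choose $R=2e^{C_1\sqrt t}$. Theorem 5.1 with $b=1+R$ gives $Z\le\varepsilon$ for the truncated network, if $C_0$ is large enough. Since $\varepsilon\le1\le R/2$, all trajectories with at most $k$ deletions stay in the ball of radius $R$. They therefore coincide with those of the original network.

We have excluded three events, each of probability at most $e^{-tD}$. Running the argument with $t+1$ and enlarging $C_0$ completes the proof. ∎

The proof of Theorem 1.3 now applies without change. Thus $k_*$ is also the threshold for plain ReLU residual networks, both at initialization and after the noisy training of Section 6.1.
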